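# Which Stratification Rules Boost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which ways of rebalancing two classes yield a boosting algorithm. It covers every continuous rule that rescales the entries of the latest contingency matrix, keeps the classes balanced, and has no other memory. The base learner may return any matrix from a given compact set of informative matrices with positive entries. For each such rule the worst-case ROC curve after $k$ iterations is determined up to constant factors. Either a Naive Bayes type score converges exponentially fast, or in the worst case no combination of the base classifiers converges at all. A rule that treats the classes symmetrically boosts if and only if it enlarges the ROC space box of every cell. In particular, replacing the class weights in each cell of a boolean classifier by a symmetric homogeneous mean boosts if and only if that mean lies between the geometric and the arithmetic mean. All other such means fail even with an exact decision stump learner. Among all rules considered, Ada²Boost is the only one with the best AUC convergence rate for every set of matrices. For the error rate no such rule exists.

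## 1 Introduction

Boosting is often explained by saying that the examples are reweighted until the latest base classifier is useless, which forces the base learner to find something new [2, 8]. Scholz [1] makes this explanation concrete. His Ada²Boost, a form of confidence-rated boosting [3, 4], *stratifies* each cell of the latest classifier: it gives both classes the same weight there. It predicts by multiplying the odds that were removed.

This leaves open which common weight the two classes should receive. Ada²Boost takes the geometric mean of their old weights, because this preserves areas in PN space, the unscaled version of ROC space. Knowledge-based sampling [5, 6] takes the arithmetic mean. Undersampling the majority takes the minimum, and oversampling the minority takes the maximum. The acceptance probabilities of local case-control sampling [7], applied to the current weights, give the harmonic mean. All of these make the latest classifier useless. Does the choice matter, and is area more than a convenient device for a proof?

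This paper answers both questions for all continuous, memoryless, class-balanced rules that act on the contingency matrix. The matrices are assumed to have positive entries, and performance is measured in the worst case.

- The worst-case ROC curve of a rule is described by one convex set in the plane (Theorem 1). This gives a necessary and sufficient condition for boosting, which for symmetric rules is a condition on areas (Theorem 2).
- For boolean classifiers the symmetric homogeneous means that boost are exactly those between the geometric and the arithmetic mean. With three or more cells the arithmetic mean itself fails (Theorem 3).
- Ada²Boost is the unique rule that is optimal for the AUC against every base learner guarantee (Theorem 4).
- Strict violations of the condition cause permanent failure on fixed finite example sets (Theorem 5). For symmetric boolean stratification rules they also defeat an exact stump learner on data with a positive margin (Theorem 6).

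The closest earlier work is by Duffy and Helmbold [9], who give conditions under which descent on a potential function of the margins does or does not boost. The weights studied here need not be functions of the margins, and no potential is assumed. The existence of a potential is instead a consequence of boosting.

Boost-by-majority and drifting games [10, 11] construct optimal strategies, whereas the aim here is to evaluate an arbitrary given one. Other work studies which guarantees of the *base learner* allow boosting [12–14]. The ranking ability of AdaBoost is analyzed in [1, 3, 15]. No novelty is claimed for the fact that Ada²Boost and knowledge-based sampling can boost [1, 6]. The new parts are the converse, the matching bounds for every rule, and the resulting classification.

## 2 Formal framework and basic properties

Positive and negative examples are drawn from distributions $D^+$ and $D^-$ on an instance space $\mathcal X$. These may overlap, so label noise is allowed. A training set with $P$ positives and $N$ negatives is the special case of two uniform distributions. The *area over the curve* of a score is $\mathrm{AOC}=1-\mathrm{AUC}$, where ties count one half. The *error rate* of a classifier is the average of its false negative and false positive rates.

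A base classifier $h:\mathcal X\to\{1,\dots,d\}$ splits $\mathcal X$ into a fixed number $d\ge2$ of *cells*. It is *boolean* if $d=2$.

**Definition 1.** *A* table *is a pair $\tau=(p,n)$ of distinct probability vectors of length $d$ with positive entries. A classifier $h$ has table $\tau$ if $p_c=D^+(h=c)$ and $n_c=D^-(h=c)$ for all $c$. Its* edge *is $\frac12\sum_c|p_c-n_c|$. A* guarantee *is a nonempty compact set $\mathcal G$ of tables.*

The standard guarantee asks for an edge of at least $\gamma$ and entries of at least $\delta$. Other guarantees describe, for example, rules of high precision and low coverage. In ROC space, cell $c$ corresponds to a box with sides $p_c$ and $n_c$.

**Definition 2.** *A* rule *is a continuous map that assigns to each table $(p,n)$ two probability vectors $p',n'$ with positive entries. In cell $c$ it multiplies the weights of positives by $p'_c/p_c$ and those of negatives by $n'_c/n_c$. It is* symmetric *if exchanging $p$ and $n$ exchanges $p'$ and $n'$. It is a* stratification rule *if $p'=n'$ always holds. The common vector is then denoted by $q$.*

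Ada²Boost is the stratification rule $q_c\propto\sqrt{p_cn_c}$. Bipartite RankBoost [18] with boolean classifiers is also a rule, as is AdaBoost if the classes are rebalanced after each step. Plain AdaBoost is not covered, because it carries the class ratio from one iteration to the next.

The *growth vector* of cell $c$ of a table $\tau$ is

$$g(\tau,c)=\Big(\ln\frac{p'_c}{p_c},\ \ln\frac{n'_c}{n_c}\Big).$$

A *run* of length $k$ consists of distributions $D^\pm$ and classifiers $h_1,\dots,h_k$ such that the table $\tau_t$ of $h_t$, under the current weights, lies in $\mathcal G$. Put

$$S(x)=(S^+(x),S^-(x))=\sum_{t=1}^k g(\tau_t,h_t(x)),\qquad F(x)=S^-(x)-S^+(x).$$

The final distributions $D_k^\pm$ have densities $e^{S^\pm}$ with respect to $D^\pm$. Hence

$$\mathbb E_{D^+}e^{S^+}=\mathbb E_{D^-}e^{S^-}=1. \tag{1}$$

For a stratification rule, $e^{F(x)}$ is the product of the odds $p_c/n_c$ of the cells containing $x$. This is the Naive Bayes type score used in [1].

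**Definition 3.** *A rule* boosts $\mathcal G$ *if for every $\varepsilon>0$ there is a $k$ such that, after every run of length $k$, some function of $h_1,\dots,h_k$ has $\mathrm{AOC}\le\varepsilon$. It is a* boosting rule *if it boosts every guarantee.*

This definition is deliberately generous. It allows any speed of convergence and any way of combining the classifiers.

Fix a rule and a guarantee. Let $C$ be the convex hull of the growth vectors of all cells of tables in $\mathcal G$. This set is compact. The *growth region* is

$$K=C+[0,\infty)^2 .$$

Let $\Gamma$ be the largest absolute value of a coordinate of these growth vectors, and let $\delta$ be the smallest entry of a table in $\mathcal G$. Put $\kappa=\delta e^{-2\Gamma}$. Inequalities between vectors are meant coordinatewise.

**Proposition 1.** *After a run of length $k$, every $x$ satisfies $S(x)\in kC$. If $F(x)\le F(x')$, then $(S^+(x),S^-(x'))\in kK$.*

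*Proof.* The first claim follows from convexity. If $S^+(x)\ge S^+(x')$, the vector in question is at least $S(x')$. Otherwise

$$S^-(x')=F(x')+S^+(x')>F(x)+S^+(x)=S^-(x),$$

so the vector is at least $S(x)$. ∎

**Proposition 2.** *For each $v\in C$ there is a sequence of tables $\tau_t\in\mathcal G$ and cells $c_t$ such that, for all $j\ge0$,*

$$\sum_{t\le j}g(\tau_t,c_t)\le jv+(2\Gamma,2\Gamma).$$

*Proof.* Move from $v$ in direction $(-1,-1)$ to the last point $v'$ of $C$. This point lies on a supporting line of $C$. It is therefore a combination $\theta g+(1-\theta)g'$ of two growth vectors on that line, with $\theta\in[0,1]$. Use $g$ at time $t$ if $\lfloor t\theta\rfloor>\lfloor(t-1)\theta\rfloor$, and use $g'$ otherwise. The first $j$ terms add up to $jv'+(\lfloor j\theta\rfloor-j\theta)(g-g')$. ∎

## 3 Boosting

### 3.1 The worst-case ROC curve

Plot false negative and false positive rates on negative logarithmic axes. The next theorem says that the worst-case ROC curve is then the boundary of $kK$, up to a shift that does not depend on $k$.

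**Theorem 1.** *Fix a rule and a guarantee, and let $a,b\ge0$ and $k\ge1$.*

*(i) If $(a,b)\notin kK$, then every run of length $k$ satisfies*

$$D^+(F\le b-a)<e^{-a},\qquad D^-(F\ge b-a)<e^{-b}.$$

*(ii) If $(a,b)\in kK$, there is a run of length $k$ on noise-free data with the following property. A set of positives of probability $\kappa e^{-a}$ and a set of negatives of probability $\kappa e^{-b}$ lie in a common cell in every iteration.*

*Proof.* (i) Suppose $F(x)\le b-a$ and $S^+(x)\le a$. Then $S^-(x)\le b$, so $(a,b)\ge S(x)\in kC$, a contradiction. Thus $F\le b-a$ implies $S^+>a$. In the same way $F\ge b-a$ implies $S^->b$. Markov's inequality and (1) give both bounds.

(ii) Let $D^+$ and $D^-$ be uniform on two disjoint intervals, and *mark* subsets of the stated probabilities. Choose $v\in C$ with $kv\le(a,b)$, and take the sequence from Proposition 2. Since $a,b\ge0$, we have $jv\le(a,b)$ for all $j\le k$.

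Suppose that in each iteration $t\le j$ the table was $\tau_t$ and all marked examples were in cell $c_t$. The marked positives now have weight at most $\kappa e^{-a}e^{a+2\Gamma}=\delta$, and the same bound holds for the marked negatives. So they fit into cell $c_{j+1}$ of $\tau_{j+1}$. The current distributions are atomless and have disjoint supports. Hence the unmarked examples can be divided among the cells to produce exactly this table. ∎

The convergence rates for ranking and for classification are given by

$$A=\max_{\lambda,\mu\in[0,1]}\ \min_{v\in C}\,(\lambda v_1+\mu v_2),\qquad B=\max_{\substack{\lambda,\mu\ge0\\ \lambda+\mu\le1}}\ \min_{v\in C}\,(\lambda v_1+\mu v_2). \tag{2}$$

Write $[z]_+=\max(z,0)$. The minimax theorem for bilinear functions on compact convex sets gives

$$A=\min_{v\in C}\big([v_1]_++[v_2]_+\big),\qquad B=\min_{v\in C}\max(v_1,v_2,0). \tag{3}$$

In particular $0\le B\le A\le2B$.

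**Corollary 1.** *After every run of length $k$, the score $F$ has $\mathrm{AOC}\le e^{-Ak}$, and $\operatorname{sign}F$ has error rate at most $e^{-Bk}$. Conversely, there is a run after which every function of $h_1,\dots,h_k$ has $\mathrm{AOC}\ge\frac12\kappa^2e^{-Ak}$. There is also a run after which every classifier based on $h_1,\dots,h_k$ has error rate at least $\frac12\kappa e^{-Bk}$.*

*Proof.* Let $\lambda,\mu$ attain $A$ in (2), and draw $x\sim D^+$ and $x'\sim D^-$ independently. If the pair is tied or misranked, Proposition 1 gives $\lambda S^+(x)+\mu S^-(x')\ge Ak$. By Jensen's inequality and (1),

$$\mathbb E\,e^{\lambda S^+(x)+\mu S^-(x')}\le1 .$$

Markov's inequality now bounds the AOC. The bound on the error rate is trivial for $B=0$. For $B>0$, apply Theorem 1(i) with $a=b<Bk$ and let $a\to Bk$.

For the lower bounds apply Theorem 1(ii). Use $(a,b)=k([v_1]_+,[v_2]_+)$ for a point $v$ attaining $A$ in (3), and $(a,b)=(Bk,Bk)$, respectively. Every score ties all marked examples, and every classifier is wrong on one of the two marked sets. ∎

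There are thus no intermediate rates. A rule either converges exponentially or has a worst-case error floor that no number of iterations removes. Moreover, no combination of the base classifiers improves on the worst case of $F$ by more than a constant factor.

**Theorem 2.** *A rule boosts $\mathcal G$ if and only if there is an $s\in(0,1)$ such that*

$$(p'_c)^s(n'_c)^{1-s}>p_c^{\,s}\,n_c^{1-s}\quad\text{for every cell of every table in }\mathcal G. \tag{4}$$

*A symmetric rule is a boosting rule if and only if*

$$p'_c\,n'_c>p_c\,n_c\quad\text{for every cell of every table.} \tag{5}$$

*Proof.* By Corollary 1 the rule boosts $\mathcal G$ exactly if $A>0$. Put

$$\psi(s)=\min_{v\in C}\big(sv_1+(1-s)v_2\big).$$

By (2), $A>0$ means that $\psi(s)>0$ for some $s\in[0,1]$. As $\psi$ is continuous, $s$ can be taken in $(0,1)$. By compactness of $\mathcal G$, the inequality $\psi(s)>0$ is equivalent to (4).

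Condition (5) is (4) with $s=\frac12$, so it is sufficient. Conversely, suppose a symmetric rule violates (5) at cell $c$ of $(p,n)$. For the guarantee $\{(p,n),(n,p)\}$, the set $C$ contains the growth vector of this cell and its mirror image. Their midpoint is

$$\tfrac12\ln\frac{p'_cn'_c}{p_cn_c}\cdot(1,1)\le(0,0),$$

so $A=0$ by (3). ∎

The same argument gives the rate of a symmetric rule whenever $\mathcal G$ is closed under exchanging the classes:

$$A=\Big[\min_{\tau\in\mathcal G,\ c}\ \ln\frac{p'_cn'_c}{p_cn_c}\Big]_+ . \tag{6}$$

The areas used in [1] therefore measure the worst-case progress of every symmetric rule against such guarantees.

The condition for ranking also controls estimates of class probabilities. Let $\eta=dD^+/d(D^++D^-)$ be the probability of the positive class under equal priors, and let $\hat\eta=e^F/(1+e^F)$.

**Proposition 3.** *If the rule boosts $\mathcal G$, every run of length $k$ satisfies*

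$$\mathbb E_{(D^++D^-)/2}\,|\eta-\hat\eta|\le e^{-Bk}\,\|D_k^+-D_k^-\|_{\mathrm{TV}} .$$

*Proof.* Since $B>0$, we have $B=\psi(s)$ for some $s\in[0,1]$. Hence $S^++(1-s)F\ge Bk$, which gives $e^{S^+}\ge e^{Bk}/(1+e^F)$. Therefore

$$|dD_k^+-dD_k^-|=e^{S^+}\,|dD^+-e^F\,dD^-|\ \ge\ e^{Bk}\,|\eta-\hat\eta|\;d(D^++D^-).$$

Integrate and divide by two. ∎

So the estimates are accurate after a long run, and also after any run that leaves little difference between the reweighted classes.

### 3.2 Stratification by means

A *mean* is a continuous function $M:(0,\infty)^2\to(0,\infty)$ with $M(1,1)=1$ and $M(tx,ty)=tM(x,y)$ for $t>0$. It defines the stratification rule

$$q_c=\frac{M(p_c,n_c)}{\sum_{c'}M(p_{c'},n_{c'})} .$$

**Theorem 3.** *For $d=2$, a mean defines a boosting rule if and only if there is an $s\in(0,1)$ such that*

$$x^sy^{1-s}\le M(x,y)\le sx+(1-s)y\qquad\text{for all }x,y>0. \tag{7}$$

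*For $d\ge3$ the condition is the same, except that the right inequality must in addition be strict for all $x>y$, or strict for all $x<y$.*

*In particular, a symmetric mean defines a boosting rule for $d=2$ if and only if $\sqrt{xy}\le M(x,y)\le(x+y)/2$. For $d\ge3$ the right inequality must be strict whenever $x\ne y$.*

*Proof.* *Sufficiency.* By (7), the sum $Z=\sum_cM(p_c,n_c)$ is at most 1. If $Z<1$, then $q_c>M(p_c,n_c)\ge p_c^sn_c^{1-s}$ in every cell.

If $Z=1$, the right inequality of (7) is an equality in every cell. Every table has a cell with $p_c>n_c$ and a cell with $p_c<n_c$, so the additional condition excludes this case for $d\ge3$. For $d=2$ both cells have $p_c\ne n_c$, so $q_c=sp_c+(1-s)n_c>p_c^sn_c^{1-s}$. Thus (4) holds for all tables.

*Necessity.* For each table consider the closed set of those $s\in[0,1]$ for which $q_c\ge p_c^sn_c^{1-s}$ in all cells. By Theorem 2, any finitely many of these sets intersect. By compactness, one value $s$ belongs to all of them.

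Let $x\ne y$. Take the table whose first cell is $(\varepsilon x,\varepsilon y)$ and whose remaining weight is divided equally among the other cells. As $\varepsilon\to0$,

$$Z=\varepsilon M(x,y)+M(1-\varepsilon x,1-\varepsilon y)\to1,\qquad q_1=\varepsilon M(x,y)+o(\varepsilon).$$

The inequality for the first cell yields $M(x,y)\ge x^sy^{1-s}$. Adding the inequalities for the other cells yields

$$1-q_1\ge(1-\varepsilon x)^s(1-\varepsilon y)^{1-s}=1-\varepsilon\big(sx+(1-s)y\big)+o(\varepsilon).$$

This proves (7) for this $s$.

If $s=1$, then $M(x,y)=x$ and $q=p$. A cell with $p_c<n_c$ then has a growth vector that is at most $(0,0)$, so the rule does not boost. The case $s=0$ is analogous.

Finally let $d\ge3$, and suppose the right inequality is an equality at $(x,y)$ with $x>y$ and at $(x',y')$ with $x'<y'$. Rescale the two points so that $x+x'=y+y'<1$. Use them as two cells, and fill the table up with cells that have $p_c=n_c$. Then $Z=1$, and the added cells have growth vector $(0,0)$. So the rule does not boost.

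For a symmetric mean, the upper bound in (7) with $x$ and $y$ exchanged gives $x^s\le M(x,1)\le s+(1-s)x$. Comparing derivatives of the outer terms at $x=1$ shows $s=\frac12$. ∎

The admissible symmetric means converge at a rate that does not depend on the smallest entry $\delta$.

**Proposition 4.** *Let $d=2$ and $\sqrt{xy}\le M(x,y)\le(x+y)/2$. If all edges in a run of length $k$ are at least $\gamma$, then $F$ has $\mathrm{AOC}\le e^{-\gamma^2k/4}$.*

*Proof.* For a cell with entries $x,y$ we have $|\sqrt x-\sqrt y|\ge\gamma/2$. Its new weight is therefore at least

$$\frac{\sqrt{xy}}{\sqrt{xy}+1-(x+y)/2}=\frac{\sqrt{xy}}{1-(\sqrt x-\sqrt y)^2/2}\ge e^{\gamma^2/8}\sqrt{xy}.$$

Take the tables of the run as the guarantee. With $\lambda=\mu=1$ in (2) we get $A\ge\gamma^2/4$. ∎

### 3.3 The optimality of Ada²Boost

Many rules boost, and one might expect the best choice to depend on the base learner. For the AUC it does not.

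**Theorem 4.** *Every rule and every guarantee satisfy*

$$A\le\min_{(p,n)\in\mathcal G}\Big(-2\ln\sum_c\sqrt{p_cn_c}\Big).$$

*Ada²Boost attains equality for every guarantee, and it is the only rule that does.*

*Proof.* Fix a table in $\mathcal G$. Put $Z=\sum_c\sqrt{p_cn_c}$ and $r_c=\sqrt{p_cn_c}/Z$. The point $v=\sum_cr_c\,g(\tau,c)$ of $C$ has coordinates

$$v_1=\mathrm{KL}(r\|p)-\mathrm{KL}(r\|p'),\qquad v_2=\mathrm{KL}(r\|n)-\mathrm{KL}(r\|n').$$

Since $p\ne n$, the divergences $\mathrm{KL}(r\|p)$ and $\mathrm{KL}(r\|n)$ are both positive. Their sum is $-2\ln Z$. By (3),

$$A\le[v_1]_++[v_2]_+\le-2\ln Z,$$

and the second inequality is strict unless $p'=n'=r$. This proves the bound. Applied to guarantees that consist of one table, it also proves uniqueness.

For Ada²Boost, the coordinates of each growth vector add up to $-2\ln Z$ for its table. So $\lambda=\mu=1$ in (2) gives equality. ∎

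Stratification was not assumed in this theorem. Both stratification and area preservation follow from asking for the best AUC rate. The error rate singles out no rule in this way.

**Proposition 5.** *Already for $d=2$, no rule maximizes $B$ for all guarantees.*

*Proof.* For a table $(p,n)$ let $I(s)=-\ln\sum_cp_c^sn_c^{1-s}$ be Chernoff's function [19]. It is strictly concave and vanishes at 0 and 1. Let $s^*$ be its maximizer. Hölder's inequality gives $\sum_c(p'_c)^s(n'_c)^{1-s}\le1$, and hence

$$\min_c\Big(s\ln\frac{p'_c}{p_c}+(1-s)\ln\frac{n'_c}{n_c}\Big)\le I(s).$$

For $s\in(0,1)$, equality holds exactly if $p'_c=n'_c\propto p_c^sn_c^{1-s}$.

For the guarantee $\{(p,n)\}$, the best value of $B$ is therefore $I(s^*)$, and it requires this update with $s=s^*$. For $\{(p,n),(n,p)\}$, the best value is $\max_s\min(I(s),I(1-s))=I(\frac12)$, and it requires the update with $s=\frac12$. The two updates differ unless $s^*=\frac12$. For $p=(0.1,0.9)$ and $n=(0.01,0.99)$ one has $I'(\frac12)\approx0.018\ne0$. ∎

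### 3.4 Finite example sets

The lower bounds above use infinitely divisible data. On a finite set the tables can only be approximated, and the weights must not collapse onto a few examples. This is prevented by sorting, a device that Rudin, Schapire and Daubechies [16] used to prescribe the edges of AdaBoost. As in [17], two examples are called *separated* if some base classifier of the run puts them into different cells.

**Theorem 5.** *Let $\mathcal G$ be the closure of its interior in the space of tables. Consider $P$ positives and $N$ negatives, all distinct, with uniform initial weights in each class.*

*(i) Suppose the rule boosts $\mathcal G$, and put*

$$k^*=\min_{s\in[0,1]:\ \psi(s)>0}\frac{s\ln P+(1-s)\ln N}{\psi(s)} .$$

*After every run of length greater than $k^*$, the score $F$ ranks perfectly. If $P,N\to\infty$ with $\ln P=\Theta(\ln N)$, some run of length $(1-o(1))k^*$ leaves a positive and a negative unseparated.*

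*(ii) Suppose $C$ contains a point with two negative coordinates. For all sufficiently large $P$ and $N$ there is an infinite run in which $\lfloor\kappa P\rfloor$ positives and $\lfloor\kappa N\rfloor$ negatives are never separated.*

*Proof.* The set $K$ is the intersection of the half-planes $sv_1+(1-s)v_2\ge\psi(s)$ for $s\in[0,1]$. So $(\ln P,\ln N)\in kK$ holds exactly for $k\le k^*$. For $k>k^*$, Theorem 1(i) gives error probabilities below $1/P$ and $1/N$, which must be zero.

*Imitating a table.* Call an interior table of $\mathcal G$ *regular* if, for each class, the ordering of the $d$ weight factors, including ties, is constant in a neighborhood. Regular tables are dense in $\mathcal G$. Indeed, the irregular interior tables lie on the boundaries of finitely many zero sets of continuous functions, and these boundaries are nowhere dense.

Fix $\varepsilon>0$. By compactness there are a finite set $\mathcal N$ of regular tables and a radius $r>0$ with the following property. For each $\tau\in\mathcal G$ there is a $\tilde\tau\in\mathcal N$ such that every table within entrywise distance $r$ of $\tilde\tau$

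- belongs to $\mathcal G$,
- orders its factors as $\tilde\tau$ does, and
- has growth vectors within $\varepsilon$ of those of $\tau$ in each coordinate.

Mark at most half of each class. We maintain the invariant that the weights of any two unmarked examples of one class have ratio at most $e^{2\Gamma}$. Each of these weights is then at most $\omega=2e^{2\Gamma}/\min(P,N)$. Take $P$ and $N$ so large that $2\omega\le r$.

Suppose the marked examples have weight at most $\delta$ in each class. To imitate a pair $(\tau,c)$, put them into cell $c$. In each class, sort the unmarked examples by decreasing weight and cut the list into consecutive blocks. Assign the blocks to the cells in order of increasing factor under $\tilde\tau$. The cuts can be placed so that every entry of the resulting table is within $2\omega$ of $\tilde\tau$.

The step is thus admissible, and the marked examples grow by at most $g(\tau,c)+(\varepsilon,\varepsilon)$. Of two unmarked examples of one class, the heavier never gets the larger factor. So the ratio of its weight to the other's does not increase, and the inverse ratio becomes at most $e^{2\Gamma}$. The invariant is preserved.

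Imitating the sequence of Proposition 2 for a point $v\in C$, the logarithmic growth of the marked examples after $j$ steps is at most

$$jv+(j\varepsilon+2\Gamma)(1,1). \tag{8}$$

*Part (ii).* Take $v$ with negative coordinates and $\varepsilon=-\max(v_1,v_2)$. By (8), marked weights that start at $\kappa$ or less never exceed $\delta$. The run continues forever.

*The lower bound in (i).* Mark one example of each class and choose $v\in C$ with $k^*v\le(\ln P,\ln N)$. Fix $\xi\in(0,1)$. Since $k^*=\Theta(\ln P)=\Theta(\ln N)$, a fixed small $\varepsilon$ ensures $\varepsilon k^*\le\frac\xi2\min(\ln P,\ln N)$. For $j\le(1-\xi)k^*$, the marked weights are then at most $e^{2\Gamma}P^{-\xi/2}$ and $e^{2\Gamma}N^{-\xi/2}$ by (8). For large $P$ and $N$ these are below $\delta$. As $\xi$ was arbitrary, the claim follows. ∎

### 3.5 Exact base learners

So far the base learner was free to be unhelpful within its guarantee. The failures persist when it returns the best decision stump.

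For a boolean attribute, let $p$ and $n$ now denote the probabilities of the value 1 in the two classes. A *selection metric* is a continuous symmetric function $\varphi$ on $(0,1)^2$ that vanishes for $p=n$ and is continuously differentiable with $\partial\varphi/\partial p>0$ for $p>n$. Examples are the edge $|p-n|$, information gain, Gini gain, and $1-\sqrt{pn}-\sqrt{(1-p)(1-n)}$. The *exact stump learner* returns the attribute that maximizes $\varphi$ under the current weights.

**Theorem 6.** *Suppose a symmetric boolean stratification rule has $q^2<pn$ for some cell $(p,n)$ of some table. For every selection metric there are $\gamma,v>0$ and noise-free data with countably many boolean attributes such that:*

*(i) a majority vote of finitely many attributes has normalized margin $\gamma$ on every example, so under every reweighting some stump has edge at least $\gamma$;*

*(ii) with the exact stump learner, after any number of iterations, every function of the selected attributes has $\mathrm{AOC}\ge v^2/2$.*

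*For each $k$ there is also a finite unweighted example set with finitely many attributes on which (i) holds and (ii) holds up to iteration $k$, with the same $\gamma$ and $v$.*

*Proof.* Let the attribute value 1 correspond to the violating cell. By symmetry assume $p>n$. Define $\beta>0$ by $\ln(q^2/(pn))=-4\beta$, and put $\Gamma_0=\max(|\ln(q/p)|,|\ln(q/n)|)$.

Choose $\varepsilon>0$ so small that the closed square $U$ of radius $2\varepsilon$ around $(p,n)$ lies in $\{0<n<p<1\}$, and that on $U$ the growth vector of the cell is within $\beta$ of its value at the center. On $U$ we have $\partial\varphi/\partial p\ge L_1>0$, and $\varphi$ has a Lipschitz constant $L_2$ in the maximum norm. The mirror image of $U$ has the corresponding properties.

*The data.* In each class an example is *marked* with a small rational probability $v$. Marked examples have $x_t=1$ for all $t\ge1$. For unmarked examples, the attributes $x_1,x_2,\dots$ are independent given the class. The probabilities of $x_t=1$ in the two classes are

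$$(p+\varepsilon e^{-\beta t},\ n)\ \text{ for odd }t,\qquad(n,\ p+\varepsilon e^{-\beta t})\ \text{ for even }t.$$

Choose a rational $\gamma\in(0,1)$ with $\varphi(\frac{1+\gamma}2,\frac{1-\gamma}2)<\varphi(p,n)$, and an integer $L$ such that $L(1+\gamma)/2$ is an integer. Add attributes $z_1,\dots,z_L$. On each example, those in a cyclic interval of length $L(1+\gamma)/2$ agree with the label and the others disagree. The position of the interval is uniform and independent of everything else. The vote of the $z_l$ has margin $\gamma$ everywhere. Averaging the edges of the $z_l$ proves the rest of (i).

*The run.* Put $V=ve^{\Gamma_0+2\beta}$, and take $v$ so small that $V\le\varepsilon$. We show by induction that, for small $v$, iteration $t$ selects $x_t$, with probabilities in $U$ for odd $t$ and in its mirror image for even $t$.

Assume this for the first $j=t-1$ iterations. The growth vectors at the two centers add up to $(-4\beta,-4\beta)$. So the marked weight in each class is now at most

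$$v\exp\big(\Gamma_0-4\beta\lfloor j/2\rfloor+\beta j\big)\le Ve^{-\beta j}.$$

Each update depended only on the label and on one attribute. Among the unmarked examples the $x_i$ are therefore still independent given the class, and the distribution of each changes only in its own iteration. There are three kinds of attributes to compare.

- The probabilities of an unused $x_i$ are within $Ve^{-\beta j}$ of those displayed above, so they lie in $U$ or its mirror image. The metric of $x_t$ exceeds that of every $x_i$ with $i>t$, and also exceeds $\varphi(p,n)$, by at least
$$L_1\varepsilon e^{-\beta t}(1-e^{-\beta})-2L_2Ve^{-\beta(t-1)}.$$
For small $v$ this is positive for all $t$.
- A used $x_i$ had equal probabilities in both classes directly after its iteration. Their value lay in the image of $U$ under the rule, a compact subset of $(0,1)$. They have since moved by at most $2V$. For small $v$ the metric of $x_i$ is below $\varphi(p,n)$.
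- The weights do not depend on the cyclic interval. So each $z_l$ still has metric $\varphi(\frac{1+\gamma}2,\frac{1-\gamma}2)<\varphi(p,n)$.

Hence $x_t$ is selected. All marked examples agree on all selected attributes, which proves (ii).

For the finite version keep only $x_1,\dots,x_k$ and the $z_l$. The first $k$ iterations involve finitely many strict comparisons. By continuity these survive when the attribute probabilities are replaced by nearby rational numbers. The resulting distributions are those of a finite example set with repetitions. ∎

This theorem applies to every symmetric mean that leaves the interval of Theorem 3. If $M(x,y)<\sqrt{xy}$, the small cell in the proof of that theorem has $q^2<pn$ for small $\varepsilon$. If $M(x,y)>(x+y)/2$, the large cell does.

The arithmetic mean fails in a similar way on three-valued attributes, with the edge as selection metric. Give the marked examples a third value of every $x_t$, such as "missing", and choose any $v<1$. This cell is balanced, so its weight stays exactly $v$. Unused attributes keep their strictly decreasing edges, which exceed $(1-v)(p-n)$, and used ones have edge zero. For $\gamma<(1-v)(p-n)$ no $z_l$ is ever selected. The AUC then never exceeds $1-v^2/2$, which can be arbitrarily close to $\frac12$.

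## 4 Evaluation

This section applies the criterion to the five rules from the introduction. The figures are calculations, and no experiments are reported. For a boolean classifier with true positive rate $p$ and false positive rate $n$, condition (5) reads

$$\sqrt{pn}<q<1-\sqrt{(1-p)(1-n)} .$$

Consider a classification rule that covers 10% of the positives and 1% of the negatives. The admissible range is about $0.0316<q<0.0561$.

| Stratification | Mean | $q$ | Boosts for $d=2$ | Boosts for $d\ge3$ |
|---|---|---|---|---|
| Undersampling | minimum | 0.0110 | no | no |
| Case-control acceptance | harmonic | 0.0189 | no | no |
| Ada²Boost | geometric | 0.0324 | yes | yes |
| Knowledge-based sampling | arithmetic | 0.0550 | yes | no |
| Oversampling | maximum | 0.0917 | no | no |

The negative entries concern repeated application of the step to the current weights. They say nothing against using it once for preprocessing. The three rules that fail for $d=2$ already do so on this table and its mirror image, which are of a kind common in rule learning.

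The two successful rules differ in speed. Take the standard boolean guarantee with edge $\gamma$ and let $\delta\to0$. Formula (6) gives

$$A=-\ln(1-\gamma^2)\ \text{ for Ada}^2\text{Boost},\qquad A=-\ln\Big(1-\frac{\gamma^2}{(2-\gamma)^2}\Big)\ \text{ for the arithmetic mean}.$$

For small edges, knowledge-based sampling thus needs about four times as many iterations in the worst case.

## 5 Conclusions

Making the latest base classifier useless does not suffice for boosting. For continuous, memoryless, class-balanced rules on tables with positive entries, the exact condition is that one weighted geometric mean of the two class weights grows in every cell the base learner may produce. If it does, a Naive Bayes type score converges at an exponential rate that is determined exactly. If it does not, no combination of the base classifiers converges in the worst case.

For symmetric rules the condition concerns the area of each box in ROC space. For boolean classifiers, the symmetric means that satisfy it range from the one used by Ada²Boost to the one used by knowledge-based sampling. Ada²Boost is characterized as the only rule with the optimal AUC rate for every guarantee.

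Rules with memory, and rules that depend nonlinearly on an example's own weight, are not covered. It also remains open whether Theorem 6 holds for all iterations on a single finite example set.
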